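# The exact variance limit of wavelet regression estimators of the long memory parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bardet and Bibi estimate the memory parameter $d$ of a linear process by a generalized least squares regression of log wavelet variances at the scales $a,2a,\dots,\ell a$. The asymptotic variance decreases with $\ell$, and we determine how far any choice of scales can lower it. Let $|d|<1/2$ and let the wavelet be $\mathcal C^2$ and compactly supported. Consider all weights and all finite sets of scales $ra$, with ratios $r\ge1$ that do not depend on the sample size. The infimum of the asymptotic variance is $\pi/(2\Lambda)>0$, where $\Lambda$ is given by a logarithmic integral of a Mellin transform. This is the variance of the local Whittle estimator using the frequencies below $\Lambda/a$. No estimator based on the same wavelet variances does better in the local minimax sense. Fractional scales approach the bound, whereas integer multiples stay away from it. We compute $\Lambda$ in closed form for a family of polynomial wavelets. Finally, for one band-limited filter outside the above class, the variance along integer multiples tends to $\pi/2$ if and only if the Riemann hypothesis holds.

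## 1 Introduction

When the spectral density of a stationary process behaves like $|\lambda|^{-2d}$ near $0$, the variance of its wavelet coefficients at scale $a$ behaves like $a^{2d}$. A log-log regression therefore estimates $d$ (Abry and Veitch, 1998). Moulines *et al.* (2007) showed that this estimator reaches the minimax rate of Giraitis *et al.* (1997). Roueff and Taqqu (2009) proved its asymptotic normality for linear processes, and Bardet *et al.* (2008) selected the finest scale from the data.

Bardet and Bibi (2010) then improved the variance. They average the squared coefficients over all shifts, allow non-dyadic scales and use pseudo-generalized least squares (PGLS). With $N$ observations and the scales $a,2a,\dots,\ell a$, their estimator has asymptotic variance $\sigma_d^2(\ell)\,a/N$. Their Figure 1 shows that $\sigma_d^2(\ell)$ decreases with $\ell$ and hardly depends on $d$, so they take $\ell$ very large in practice. They leave aside the optimization of the scales, because it depends on $d$. It is thus not known whether the variance tends to $0$, or whether other scales or a nonlinear use of the wavelet variances would be better.

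The closest results that we know concern decimated dyadic scales. Moulines *et al.* (2007) give the optimal weights for a fixed number of scales. Moulines *et al.* (2008) compute the variance of the wavelet Whittle estimator with infinitely many scales and bound it below by $1/(8\log^22)$. They compare it with the local Whittle estimator of Robinson (1995) by counting coefficients; see also Faÿ *et al.* (2009). That bound concerns one estimator, and the counting argument does not apply to a redundant transform.

For $|d|<1/2$ and a compactly supported $\mathcal C^2$ wavelet, we obtain three results.

1. The infimum of the asymptotic variance over all weights and all finite sets of scale ratios is computed exactly, and it is positive. Explicit grids, independent of $d$ and of the wavelet, approach it. The integer multiples never do.
2. The same number is a local minimax bound, already in a Gaussian submodel, for every measurable function of these wavelet variances.
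3. Approaching the bound determines the asymptotic bias. For the wavelet of Bardet and Bibi, variance and bias have closed forms. At equal variance, the limiting bias is strictly larger in absolute value than the first-order bias of the local Whittle estimator.

The scale ratios are always fixed as $N\to\infty$, although their number is arbitrary. We make no claim about a number of scales growing with $N$ at a prescribed rate.

The idea is that the covariance of the log wavelet variances is, after normalization, stationary in the logarithm of the scale. Choosing the scales is then a prediction problem on a half-line. The tools for solving it are classical and come from the theory of Szegő, Kolmogorov and Krein (see Dym and McKean, 1976).

Section 2 gives the assumptions and the variance bound, and Section 3 its statistical consequences. Section 4 contains the closed forms and the example related to the Riemann hypothesis. The proofs are in Section 5.

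## 2 A sharp lower bound for the asymptotic variance

Let $|d|<1/2$, $d'>0$ and $k\ge2$.

**Assumption A$(d,d')$:** *$X_t=\sum_{s\in\mathbb Z}\alpha(t-s)\xi_s$, where $\alpha\in\ell^2(\mathbb Z)$ and the $\xi_s$ are i.i.d. with mean $0$, variance $1$ and a finite fourth moment. The spectral density is*
$$f(\lambda)=c\,|\lambda|^{-2d}\big(1+|\lambda|^{d'}(\theta+\varepsilon(\lambda))\big),\qquad 0<|\lambda|\le\pi,$$
*where $c>0$, $\theta\in\mathbb R$, and $\varepsilon$ is bounded and tends to $0$ at $0$.*

**Assumption W$(k)$:** *$\psi\in\mathcal C^2(\mathbb R)$ is real, is not identically zero, vanishes outside $[0,1]$ and has integral $0$. Its Fourier transform $\widehat\psi(u)=\int\psi(t)e^{-iut}dt$ is $O(|u|^{-k})$ at infinity.*

Every wavelet allowed in the theorems of Bardet and Bibi satisfies W$(2)$. For a real scale $a\ge1$, set
$$e(a,b)=\frac1{\sqrt a}\sum_tX_t\,\psi\Big(\frac{t-b}a\Big),\qquad T_N(a)=\frac1{N-\lceil a\rceil}\sum_{b=1}^{N-\lceil a\rceil}e^2(a,b).$$

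We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the scalar product and norm of $L^2(0,\infty)$. Define probability densities on $(0,\infty)$ by
$$p(u)=\frac2K|\widehat\psi(u)|^2u^{-2d},\qquad p_r(u)=r\,p(ru),\qquad\text{where } K=\int_{\mathbb R}|\widehat\psi(u)|^2|u|^{-2d}du .$$

A *design* is a finite set $\mathcal R\subset[1,\infty)$ with at least two points. The asymptotic covariance matrix of $\sqrt{N/a}\,(\log T_N(ra))_{r\in\mathcal R}$ is
$$\Sigma=\big(2\pi\langle p_r,p_{r'}\rangle\big)_{r,r'\in\mathcal R}.\tag{1}$$
This is formula (9) of Bardet and Bibi; see also Lemma 3 below. A regression estimator has the form $\frac12\sum_rw_r\log T_N(ra)$, with
$$\sum_{r\in\mathcal R}w_r=0,\qquad\sum_{r\in\mathcal R}w_r\log r=1.\tag{2}$$
The generalized least squares weights attain
$$\sigma^2(\mathcal R)=\min\big\{\tfrac14\,w'\Sigma w:\ w\text{ satisfies (2)}\big\}.\tag{3}$$
In particular $\sigma_d^2(\ell)=\sigma^2(\{1,\dots,\ell\})$.

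Let $M(s)=\int_0^\infty p(u)u^{s-1}du$ be the Mellin transform of $p$, and define
$$\Lambda=\exp\Big(-\frac1\pi\int_{\mathbb R}\frac{\log|M(\frac12+it)|}{\frac14+t^2}\,dt\Big),\qquad\sigma_*^2=\frac\pi{2\Lambda}.\tag{4}$$
For an integer $q\ge2$, let $\mathcal R_q=\{j/q:\ j=q,q+1,\dots,q^2\}$.

**Theorem 1.** *Let $|d|<1/2$ and let $\psi$ satisfy W$(2)$. Then $0<\Lambda<\infty$, and the following hold.*

*(i) The infimum over all designs is*
$$\inf_{\mathcal R}\sigma^2(\mathcal R)=\lim_{q\to\infty}\sigma^2(\mathcal R_q)=\sigma_*^2 .$$

*(ii) For every $r_0>1$, the infimum over the designs that do not meet $(1,r_0)$ is strictly larger than $\sigma_*^2$. In particular no design attains $\sigma_*^2$, and*
$$\lim_{\ell\to\infty}\sigma_d^2(\ell)>\sigma_*^2>0.$$

*(iii) Let $\beta_1,\dots,\beta_\nu>0$ be distinct. Add to (2) the constraints $\sum_rw_rr^{-\beta_i}=0$, which cancel the bias terms of order $a^{-\beta_i}$. Then the infimum over all designs and weights becomes $\sigma_*^2\prod_{i=1}^\nu(1+1/\beta_i)^2$.*

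**Remark 1.** The local Whittle estimator with $m$ Fourier frequencies has asymptotic variance $1/(4m)$. This equals $\sigma_*^2a/N$ exactly when $2\pi m/N=\Lambda/a$. Thus $\Lambda/a$ is the effective bandwidth of all the scales above $a$. The correspondence extends to bias reduction. For $\beta_i=2i$, the factors $9/4,\ 225/64,\dots$ in (iii) are those of the local polynomial Whittle estimators of Andrews and Sun (2004).

**Remark 2.** Part (i) holds for every square integrable probability density $p$, with $\sigma_*^2=0$ when the integral in (4) is $-\infty$. For the Mexican hat, $M(s)$ is proportional to $\Gamma(2-d+s/2)$ up to an exponential factor. It decays exponentially on vertical lines, so the infimum is $0$. Smoothness and fast decay of $\psi$ are therefore not enough for a positive bound.

## 3 A local minimax bound and the bias of nearly optimal estimators

Let $(a_N)$ be a deterministic sequence such that
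$$\delta_N:=\sqrt{a_N/N}\to0\qquad\text{and}\qquad a_N^{-k}=o(\delta_N).\tag{5}$$
Let $\mathbb E_{c,d_1}$ be the expectation for the centered Gaussian process with spectral density $c|\lambda|^{-2d_1}$. This process satisfies A$(d_1,d')$ for every $d'$. The next theorem shows that the bound is not specific to regression.

**Theorem 2.** *Let $|d|<1/2$, assume W$(k)$ and (5), and fix a design $\mathcal R$. For any estimators $\widehat d_N$ that are measurable functions of $(T_N(ra_N))_{r\in\mathcal R}$,*
$$\lim_{L\to\infty}\ \liminf_{N\to\infty}\ \sup_{c>0,\ |d_1-d|\le L\delta_N}\ \frac N{a_N}\,\mathbb E_{c,d_1}(\widehat d_N-d_1)^2\ \ge\ \sigma^2(\mathcal R)\ >\ \frac\pi{2\Lambda}.$$

Let $\widetilde d_N(\mathcal R)$ be the PGLS estimator. Its weights solve (3) with $d$ replaced by the ordinary least squares estimate, or by $0$ if that estimate is outside $(-1/2,1/2)$. To describe its bias, define for $\operatorname{Re}s>1/2$
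$$F(s)=\exp\Big(\frac1\pi\int_{\mathbb R}\frac{(s-\frac12)\log|M(\frac12+it)|}{(s-\frac12)^2+t^2}\,dt\Big),\tag{6}$$
so that $\Lambda=F(1)^{-2}$. Set
$$\kappa(d')=\frac{M(1+d')\,F(1)^{1+2d'}}{F(1+d')},\qquad b_*=-\frac{d'}{2(1+d')^2}\,\kappa(d')\,\Lambda^{d'}.$$

**Theorem 3.** *Assume A$(d,d')$ and W$(k)$, with $|d|<1/2$ and $d'<k$. Suppose that $\delta_N\to0$ and $a_N^{-d'}/\delta_N\to\tau\in[0,\infty)$. Then, for every design $\mathcal R$,*
$$\sqrt{N/a_N}\,\big(\widetilde d_N(\mathcal R)-d\big)\ \xrightarrow{\ \mathcal L\ }\ \mathcal N\big(\tau\theta\,b(\mathcal R),\ \sigma^2(\mathcal R)\big),$$
*where the constant $b(\mathcal R)$ satisfies*
$$|b(\mathcal R)-b_*|\le\frac{\kappa(d')\Lambda^{d'}}{2\sqrt{1+2d'}}\Big(\frac{\sigma^2(\mathcal R)}{\sigma_*^2}-1\Big)^{1/2}.\tag{7}$$
*In particular, the limit law for $\mathcal R_q$ tends to $\mathcal N(\tau\theta b_*,\sigma_*^2)$ as $q\to\infty$.*

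**Remark 3.** The usual first-order expression for the bias of the local Whittle estimator is $-\theta d'(2\pi m/N)^{d'}/(2(1+d')^2)$; see Henry and Robinson (1996) for $d'\le2$. Hence $\kappa(d')$ is the ratio of the two biases at equal variance. If $\theta\neq0$ and both $a$ and $m$ are optimized, the ratio of the first-order mean square errors is $\kappa(d')^{2/(1+2d')}$. This comparison concerns the limit of variance-optimal designs. Other designs may trade variance for bias.

## 4 Examples and numerical values

### 4.1 Polynomial wavelets

For integers $m\ge1$ and $n\ge m+3$, let
$$\psi_{m,n}(x)=\mathbb I_{[0,1]}(x)\,\frac{d^m}{dx^m}\big[x^n(1-x)^n\big].$$
This wavelet satisfies W$(n-m+1)$. The one used by Bardet and Bibi, $x^3(1-x)^3(x^3-\frac32x^2+\frac{15}{22}x-\frac1{11})$ on $[0,1]$, is $-\psi_{3,6}/1320$.

**Proposition 1.** *Let $\psi=\psi_{m,n}$ and $|d|<1/2$. Put $A=n-m+1+d$, $B=2n-m+2+d$ and*
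$$\Theta(s)=2^{s-\frac12}\,\frac{\Gamma(A-\frac s2)\,\Gamma(A+\frac s2)\,\Gamma(B-\frac12+\frac s2)}{\Gamma(A-\frac12+\frac s2)\,\Gamma(A+\frac12-\frac s2)\,\Gamma(B-\frac s2)}.$$
*Then*
$$\Lambda=\Theta(1)^2=2\left(\frac{\Gamma(A-\frac12)\,\Gamma(A+\frac12)\,\Gamma(B)}{\Gamma(A)^2\,\Gamma(B-\frac12)}\right)^2,$$
*and $\kappa(d')=\Theta(1+d')/\Theta(1)^{1+2d'}$ for $0<d'<n-m+1$. For $\psi_{3,6}$, one has $\kappa(d')>1$ for all $|d|<1/2$ and $0<d'<4$.*

Table 1 evaluates these formulas. The numerical values in this section are not used in any proof.

| $d$ | 0 | 0.1 | 0.2 | 0.3 | 0.4 |
|---|---|---|---|---|---|
| $\Lambda$ | 23.644 | 23.781 | 23.921 | 24.065 | 24.212 |
| $\sigma_*^2$ | 0.0664 | 0.0661 | 0.0657 | 0.0653 | 0.0649 |
| $\kappa(1)$ | 1.0017 | 1.0015 | 1.0013 | 1.0012 | 1.0010 |
| $\kappa(2)$ | 1.0094 | 1.0082 | 1.0072 | 1.0063 | 1.0055 |

*Table 1: Effective bandwidth, variance bound and bias ratios for $\psi_{3,6}$.*

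*Conclusions from Table 1:* The bound is nearly constant in $d$, as Bardet and Bibi observed for $\sigma_d^2(\ell)$. In the limit, the PGLS estimator has the variance of a local Whittle estimator with about $3.8\,N/a$ frequencies. For $d'=1$ or $2$, its bias is larger by less than $1\%$.

The loss due to integer multiples is substantial. For $d=0$, the function $\varphi$ of Lemma 2 is proportional to $x^6\int_x^1(1-y^2)^6dy$. With $r_0=2$, numerical quadrature shows that the right-hand side of (11) is about $0.80+0.46\,c+0.74\,c^2$, with minimum about $0.73$. So $\sigma_0^2(\ell)$ stays above approximately $0.09$ for every $\ell$, more than a third above $\sigma_*^2$.

### 4.2 Integer multiples and the Riemann hypothesis

One may ask for a formula like (4) for $\lim_\ell\sigma_d^2(\ell)$ itself. For general filters this is an arithmetic question. Fix $d$ and consider the band-limited filter with $|\widehat\psi(u)|^2=|u|^{2d}p(|u|)$, where
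$$p(u)=\sum_{1\le j\le1/u}\big(1+\log(ju)\big),\qquad u>0.\tag{8}$$
This function occurs in Burnol (2002). The filter does not satisfy W$(2)$, and the next statement concerns only the quantity defined by (1)–(3). It follows from two known theorems on the Nyman–Beurling criterion.

**Proposition 2.** *The function (8) is a square integrable probability density. There is $c_0>0$ such that*
$$\sigma_d^2(\ell)\ge\frac\pi2\Big(1+\frac{c_0}{\log\ell}\Big)\qquad\text{for all }\ell\ge2 .$$
*Moreover, $\sigma_d^2(\ell)\to\pi/2$ if and only if the Riemann hypothesis is true.*

## 5 Proofs

We use the following classical facts (Hoffman, 1962; Lax, 1959).

- **(H1)** The Mellin transform is an isometry from $L^2(0,\infty)$ onto $L^2(\frac12+i\mathbb R,\,dt/2\pi)$. It maps $L^2(0,1)$ onto the Hardy space $H^2$ of the half-plane $\operatorname{Re}s>1/2$.
- **(H2)** If a function is bounded, holomorphic and not identically zero in a half-plane, the logarithm of its boundary modulus is integrable against $dt/(1+t^2)$.
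- **(H3)** Let $W\ge0$ be even and square integrable, with $\int\log W(t)\,dt/(1+t^2)>-\infty$. Formula (6), with $W(t)$ in place of $|M(\frac12+it)|$, defines a zero-free $F\in H^2$ with boundary modulus $W$. The functions $r^{-s}F(s)$, $r\ge1$, span a dense subspace of $H^2$.

**Lemma 1.** *Under W$(2)$ and for $|d|<1/2$, the function $W(t)=|M(\frac12+it)|$ is integrable and satisfies the conditions of (H3).*

*Proof.* The functions $\psi(t)$ and $t\psi(t)$ are $\mathcal C^2$ with compact support. Hence $\widehat\psi$ and its derivative are $O((1+|u|)^{-2})$. Also $\widehat\psi(0)=0$. It follows that $p(u)$ and $up'(u)$ are square integrable. By (H1), $(1+|t|)W(t)$ is square integrable, so $W\in L^1\cap L^2$. The function $W$ is even because $p$ is real.

Write $M(s)=2I(s-2d)/K$, where $I(z)=\int_0^\infty|\widehat\psi(u)|^2u^{z-1}du$ is holomorphic for $-2<\operatorname{Re}z<4$. The autocorrelation $\varrho(t)=\int\psi(x)\psi(x+t)dx$ is even, is $\mathcal C^2$ and vanishes for $|t|\ge1$. Moreover $|\widehat\psi(u)|^2=2\int_0^1\varrho(t)\cos(ut)dt$.

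For $0<\operatorname{Re}z<1$, the integrals $\int_0^Uu^{z-1}\cos u\,du$ are bounded in $U$ and tend to $\Gamma(z)\cos(\pi z/2)$. Dominated convergence and two integrations by parts give
$$I(z)=2\Gamma(z)\cos\frac{\pi z}2\int_0^1\varrho(t)t^{-z}dt=\frac{2\Gamma(z)\cos(\pi z/2)}{(1-z)(2-z)}\int_0^1\varrho''(t)\,t^{2-z}dt.$$
The first and last expressions therefore agree as meromorphic functions on $-2<\operatorname{Re}z<2$. This strip contains the line $z=\frac12-2d+it$.

The last integral is bounded and holomorphic for $\operatorname{Re}z<2$, and it is not identically zero. So (H2) applies to it in the half-plane to the left of that line. On the line, the factor in front can have a zero or pole only at $t=0$. By Stirling's formula, the logarithm of its modulus is $O(\log|t|)$ at infinity. Hence $\log W$ is integrable against $dt/(1+t^2)$. $\square$

The next lemma replaces the wavelet by a function supported in $[0,1]$ on the frequency axis. Let $h_*(x)=-(1+\log x)\,\mathbb I_{(0,1)}(x)$. Then $\int h_*=0$ and $\|h_*\|=1$.

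**Lemma 2.** *Let $W$ and $F$ be as in (H3). There is a real $\varphi\in L^2(0,1)$, extended by $0$, whose Mellin transform is $F/F(1)$. The functions $\varphi_r(x)=r\varphi(rx)$, $r\ge1$, span a dense subspace of $L^2(0,1)$. For real weights $w$, the function $h_w=\sum_rw_r\varphi_r$ satisfies*
$$\frac1{2\pi}\int\Big|\sum_rw_rr^{\frac12-it}\Big|^2W(t)^2dt=F(1)^2\|h_w\|^2.\tag{9}$$
*Conditions (2) are equivalent to $\int h_w=0$ and $\langle h_w,h_*\rangle=1$.*

*Proof.* The existence of $\varphi$ follows from (H1), and $\varphi$ is real because $F$ is real on the real axis. The Mellin transform of $\varphi_r$ is $r^{1-s}F(s)/F(1)$. Thus (H3) gives the density and (H1) gives (9).

Finally, $\int\varphi_r=1$ and $\langle\varphi_r,h_*\rangle=\langle\varphi,h_*\rangle+\log r$ for $r\ge1$. This proves the last assertion. $\square$

**Proof of Theorem 1.** Lemma 1 gives $0<\Lambda<\infty$. We proceed in four steps.

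**Step 1: the lower bound.** The Mellin transform of $p_r$ is $r^{1-s}M(s)$. By (1), (H1) and (9),
$$\tfrac14w'\Sigma w=\frac\pi2\Big\|\sum_rw_rp_r\Big\|^2=\sigma_*^2\|h_w\|^2 .$$
The functions $r^{1-s}$ are linearly independent, so $\Sigma$ is positive definite. Under (2) we have $\langle h_w,h_*\rangle=1=\|h_*\|^2$, and therefore
$$\tfrac14w'\Sigma w=\sigma_*^2\big(1+\|h_w-h_*\|^2\big).\tag{10}$$
In particular $\sigma^2(\mathcal R)\ge\sigma_*^2$.

**Step 2: sharpness.** The map $r\mapsto\varphi_r$ is continuous in $L^2$. Each $r\ge1$ is a limit of points of $\mathcal R_q$ as $q\to\infty$. By the density in Lemma 2, there are weights $w^{(q)}$ on $\mathcal R_q$ with $h_{w^{(q)}}\to h_*$.

The functionals $h\mapsto\int h$ and $h\mapsto\langle h,h_*\rangle$ are continuous on $L^2(0,1)$. So $w^{(q)}$ satisfies (2) up to errors tending to $0$. Changing the weights at $r=1$ and $r=2$ by $o(1)$ makes (2) exact and preserves the convergence. Then (10) proves (i).

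**Step 3: designs with a gap.** Suppose that $\mathcal R\cap(1,r_0)=\emptyset$, and let $E=(1/r_0,1)$. For $r\ge r_0$, $\varphi_r$ vanishes on $E$. Hence $h_w$ is a multiple of $\varphi$ on $E$.

For $c\in\mathbb R$, let $v_c$ be $(h_*+c)\mathbb I_E$ minus its orthogonal projection on $\mathbb R\varphi\mathbb I_E$. Under (2), $\langle h_w,\ h_*+c\,\mathbb I_{(0,1)}-v_c\rangle=1$. The Cauchy–Schwarz inequality gives
$$\frac{\sigma_*^2}{\sigma^2(\mathcal R)}\le\|h_*+c\,\mathbb I_{(0,1)}-v_c\|^2=1+c^2-\|v_c\|^2.\tag{11}$$

Since $W$ is integrable, Mellin inversion shows that $\varphi$ is continuous on $(0,\infty)$. It vanishes for $x>1$, so $\varphi(1)=0$. But $h_*(1^-)=-1$, so $h_*$ is not a multiple of $\varphi$ on $E$. Thus $v_0\ne0$. As $v_0$ does not depend on $\mathcal R$, (11) with $c=0$ proves (ii).

**Step 4: additional constraints.** For $\beta>0$,
$$\int_0^1h_w(x)x^\beta dx=\frac{F(1+\beta)}{F(1)}\sum_rw_rr^{-\beta}.\tag{12}$$
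So the constraints in (iii) say that the Mellin transform of $h_w$ vanishes at $1,1+\beta_1,\dots,1+\beta_\nu$ and has derivative $-1$ at $1$.

The elements of $H^2$ with these zeros are the products of
$$\frac{s-1}s\prod_{i=1}^\nu\frac{s-1-\beta_i}{s+\beta_i}$$
with the Mellin transform of some $g\in L^2(0,1)$. This factor has modulus $1$ on the boundary, so the product has norm $\|g\|$. The derivative condition reads $\int g=(-1)^{\nu+1}\prod_i(1+1/\beta_i)$. The smallest norm is therefore $\prod_i(1+1/\beta_i)$, attained when $g$ is constant.

We approximate the minimizer as in Step 2, now correcting the weights at $r=1,\dots,\nu+2$. The corresponding linear system is invertible. Indeed, by Rolle's theorem, a nontrivial combination of $1,y,e^{-\beta_1y},\dots,e^{-\beta_\nu y}$ has at most $\nu+1$ real zeros. This proves (iii). $\square$

**Proof of Remark 2.** Steps 1 and 2 use only Lemma 2, so they apply whenever the integral in (4) is finite. Otherwise, replace $W$ by $W+\epsilon/(1+t^2)$. This increases the left-hand side of (9), and Steps 1 and 2 apply to the new weight. The resulting infimum tends to $0$ as $\epsilon\downarrow0$, by monotone convergence in (4). $\square$

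Theorems 2 and 3 need a version of the central limit theorem of Bardet and Bibi in which the spectral density depends on $N$. In the Gaussian case we also need convergence in total variation. Write $a=a_N$, $\delta=\delta_N$ and $\eta=\frac12-|d|$. Both numbers $-2d\pm\eta$ belong to $(-1,1)$.

**Lemma 3.** *Assume W$(k)$ and (5). Consider linear processes with a fixed innovation law as in A$(d,d')$ and spectral densities $c|\lambda|^{-2d}g_N(a\lambda)$. Suppose that $g_N(u)\to1$ for $u\ne0$, and that $g_N(u)\le C(|u|^\eta+|u|^{-\eta})$ for $0<|u|\le\pi a$ and large $N$. Put*
$$V_N(r)=\frac{T_N(ra)}{cK(ra)^{2d}},\qquad\mu_N(r)=\int_0^{\pi a}p_r(u)g_N(u)\,du.$$
*Then, for every design, $\delta^{-1}(V_N(r)-\mu_N(r))_{r\in\mathcal R}$ converges in law to $\mathcal N(0,\Sigma)$. For Gaussian innovations it converges in total variation.*

*Proof.* **Step 1: the mean.** By Poisson summation, uniformly in $|u|\le\pi a$,
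$$S_r(u):=\frac1{ra}\sum_t\psi\Big(\frac t{ra}\Big)e^{-itu/a}=\sum_{j\in\mathbb Z}\widehat\psi\big(r(u+2\pi aj)\big)=\widehat\psi(ru)+O(a^{-k}).$$
The normalized coefficients $z_r(b)=e(ra,b)/\sqrt{cK(ra)^{2d}}$ satisfy
$$\mathbb E\,z_r(b)z_{r'}(b')=\int_{-\pi a}^{\pi a}\overline{H_r(u)}H_{r'}(u)\,e^{i(b-b')u/a}du,$$
where $H_r(u)=K^{-1/2}r^{\frac12-d}S_r(u)|u|^{-d}\sqrt{g_N(u)}$. Consequently
$$\mathbb EV_N(r)-\mu_N(r)=O(a^{-k})+O(a^{1-2k-2d+\eta})=O(a^{-k})=o(\delta).$$

Split $z_r=z_r^0+z_r^1$, where $z_r^1$ contains the frequencies $|u|<a^{-k}$. There $S_r=O(a^{-k})$, so $\mathbb E\,z_r^1(b)^2=O(a^{-2k})$. On the other frequencies, $|S_r(u)|\le C\min(|u|,|u|^{-k})$. Hence $H_r^0=H_r\,\mathbb I_{a^{-k}\le|u|\le\pi a}$ satisfies
$$|H_r^0(u)|^2\le C(1+|u|)^{-2}.\tag{13}$$

**Step 2: the quadratic forms.** Let $n_r=N-\lceil ra\rceil$. Let $U_r$ be the matrix that maps the innovations to $n_r^{-1/2}(z_r(b))_{1\le b\le n_r}$. Then $V_N(r)=\xi'Q_r\xi$ with $Q_r=U_r'U_r$. Define $U_r^0$ and $Q_r^0$ in the same way from $z_r^0$.

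In Hilbert–Schmidt norm, $U_r^0=O(1)$ and $U_r-U_r^0=O(a^{-k})$. Therefore $\|Q_r-Q_r^0\|_{HS}=o(\delta)$. By (13), the spectral density of $z_r^0$ is $O(a)$, so $\|Q_r^0\|_{op}=O(a/N)$. The diagonal entries of $Q_r$ lie between $0$ and $C/N$, and their sum is bounded. Thus
$$\|Q_r\|_{op}=o(\delta),\qquad\sum_sQ_r(s,s)^2=O(1/N)=o(\delta^2).\tag{14}$$

Let $G_N=\overline{H_r^0}H_{r'}^0$ and $\gamma_N(j)=\int G_N(u)e^{iju/a}du$. Then
$$\operatorname{tr}(Q_r^0Q_{r'}^0)=\frac1{n_rn_{r'}}\sum_{b,b'}\gamma_N(b-b')^2.$$
By (13), $G_N$ converges in $L^1(\mathbb R)$ and in $L^2(\mathbb R)$ to a function $G$ with $|G(u)|^2=\frac14p_r(|u|)p_{r'}(|u|)$. Parseval's identity gives
$$\frac1a\sum_{j\in\mathbb Z}\gamma_N(j)^2=2\pi\int|G_N|^2\longrightarrow\pi\langle p_r,p_{r'}\rangle .$$
By the $L^1$ convergence, the part of this sum with $|j|\le La$ tends to $\int_{-L}^L|\widehat G|^2$. This in turn tends to $\pi\langle p_r,p_{r'}\rangle$ as $L\to\infty$. The number of pairs with $b-b'=j$ is at most $N$, and it is $N(1+o(1))$ uniformly in $|j|\le La$. We conclude that
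$$2\delta^{-2}\operatorname{tr}(Q_rQ_{r'})\longrightarrow2\pi\langle p_r,p_{r'}\rangle.\tag{15}$$

**Step 3: convergence in law.** We use a consequence of Theorem 5.2 of de Jong (1987). Let $P_N$ be finite symmetric matrices with zero diagonal, such that $2\|P_N\|_{HS}^2\to\sigma^2>0$ and $\|P_N\|_{op}\to0$. Then, for innovations as above, $\xi'P_N\xi$ converges in law to $\mathcal N(0,\sigma^2)$. The statement extends to infinite matrices by truncation in Hilbert–Schmidt norm.

For a vector $v\ne0$, let $Q(v)=\delta^{-1}\sum_rv_rQ_r$. By (14), the diagonal part of $\xi'Q(v)\xi$ has variance tending to $0$. By (14) and (15), the off-diagonal part satisfies the conditions above with $\sigma^2=v'\Sigma v$. The Cramér–Wold device gives the convergence in law.

**Step 4: total variation.** Suppose that the innovations are Gaussian. By (15), there is $c_1>0$ such that $\|Q(v)\|_{HS}^2\ge c_1|v|^2$ for all $v$ and large $N$. Fix $\epsilon>0$ with $c_1/(2\epsilon^2)>\#\mathcal R$. By (14), for large $N$ and all $v$, the eigenvalues $\omega_j$ of $Q(v)$ satisfy $|\omega_j|\le\epsilon|v|$.

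By concavity of the logarithm, the modulus of the characteristic function at $v$ satisfies
$$\prod_j(1+4\omega_j^2)^{-1/4}\le(1+4\epsilon^2|v|^2)^{-c_1/(4\epsilon^2)} .$$
The right-hand side is integrable in $v$. By Fourier inversion the densities converge pointwise, and Scheffé's lemma completes the proof. $\square$

**Proof of Theorem 2.** We follow Le Cam's argument by convergence of experiments. For $(x,y)\in\mathbb R^2$, apply Lemma 3 with Gaussian innovations, $c=1$ and $g_N(u)=e^{\delta y}|u|^{-2\delta x}$. The spectral density is then an exact power law with memory parameter $d_1=d+\delta x$. Moreover,
$$\mu_N(r)=e^{\delta y}r^{2\delta x}M(1-2\delta x)+O(a^{-k})=1+\delta\big(y-2xM'(1)+2x\log r\big)+o(\delta).$$
The vector $Y_N=\delta^{-1}(V_N(r)-1)_r$ is a one-to-one function of the wavelet variances, and this function does not depend on $(x,y)$. The law of $Y_N$ converges in total variation to
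$$\mathcal N\Big(\big(y-2xM'(1)+2x\log r\big)_{r\in\mathcal R},\ \Sigma\Big).$$

Give $(x,y)$ the prior $\Pi=\mathcal N(0,\rho^2I_2)$. In the limiting linear model, the posterior law of $x$ is Gaussian with a constant variance $s_\rho^2$. As $\rho\to\infty$, $s_\rho^2$ tends to the generalized least squares variance $\sigma^2(\mathcal R)$. For the squared loss truncated at level $D$, the Bayes risk is $\mathbb E\min(s_\rho^2Z^2,D)$, where $Z$ is standard normal.

Let $\Delta_N(x,y)$ be the total variation distance between the law of $Y_N$ and its limit. Since $\delta^{-1}(\widehat d_N-d)$ is a function of $Y_N$, the supremum in the theorem is at least
$$\mathbb E\min(s_\rho^2Z^2,D)-D\,\Pi(|x|>L)-D\int_{|x|\le L}\Delta_N\,d\Pi .$$
The last term tends to $0$ by dominated convergence. Let $N$, $L$, $D$ and $\rho$ tend to infinity in this order. The strict inequality is Theorem 1(ii). $\square$

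**Proof of Theorem 3.** Since $d'<k$, condition (5) holds and $M(1+d')<\infty$. Apply Lemma 3 with $g_N(u)=1+|u/a|^{d'}(\theta+\varepsilon(u/a))$. By dominated convergence,
$$\mu_N(r)=1+\theta M(1+d')(ra)^{-d'}+o(a^{-d'}).$$
By the delta method, $\delta^{-1}(\log V_N(r))_r$ is asymptotically normal with mean $(\tau\theta M(1+d')r^{-d'})_r$ and covariance $\Sigma$. In particular, the ordinary least squares estimator is consistent.

The matrix $\Sigma$ is invertible and continuous in $d$. So the estimated weights $\widehat w$ converge in probability to the minimizer $w$ of (3). They satisfy (2) exactly, which gives $\widetilde d_N(\mathcal R)-d=\frac12\sum_r\widehat w_r\log V_N(r)$. Slutsky's lemma yields the limit law, with
$$b(\mathcal R)=\frac12M(1+d')\sum_rw_rr^{-d'}=\frac{\kappa(d')\Lambda^{d'}}2\int_0^1h_w(x)x^{d'}dx .$$
The second equality is (12). Since $\int_0^1h_*(x)x^{d'}dx=-d'/(1+d')^2$, inequality (7) follows from (10) and the Cauchy–Schwarz inequality. $\square$

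**Proof of Proposition 1.** **Step 1: the closed forms.** By Poisson's integral for Bessel functions, $|\widehat\psi_{m,n}(u)|^2$ is proportional to $u^{2m-2n-1}J_{n+1/2}(u/2)^2$ for $u>0$. The Weber–Schafheitlin formula (Watson, 1944, §13.41) states that, for $0<\operatorname{Re}z<2n+2$,
$$\int_0^\infty J_{n+1/2}(u)^2u^{-z}du=\frac{\Gamma(\frac z2)\,\Gamma(n+1-\frac z2)}{2\sqrt\pi\,\Gamma(\frac{1+z}2)\,\Gamma(n+1+\frac z2)}.$$
Taking $z=2A-s$, we get, for some $C>0$,
$$M(s)=C\,2^s\,\frac{\Gamma(A-\frac s2)\,\Gamma(m-d+\frac s2)}{\Gamma(A+\frac12-\frac s2)\,\Gamma(B-\frac s2)}.$$
On the line $\operatorname{Re}s=1/2$ we have $\bar s=1-s$. So $M$ has the same modulus there as
$$F_0(s)=C\sqrt2\;\frac{\Gamma(A-\frac12+\frac s2)\,\Gamma(m-d+\frac s2)}{\Gamma(A+\frac s2)\,\Gamma(B-\frac12+\frac s2)}.$$

This function is holomorphic and zero-free on $\operatorname{Re}s\ge1/2$. By Stirling's formula, $\log|F_0(s)|=O(\log(2+|s|))$ there. Hence the harmonic function $\log|F_0|$ is the Poisson integral of its boundary values. As $F_0$ is positive on the real axis, $F_0=F$.

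Thus $\Theta=M/F$, and the formulas for $\Lambda$ and $\kappa$ follow from $M(1)=1$. For $(m,n,d)=(3,6,0)$, a beta integral shows that $F_0$ is proportional to the Mellin transform of $x^6\int_x^1(1-y^2)^6dy$ on $(0,1)$, as stated in Section 4.1.

**Step 2: the inequality $\kappa>1$.** Take $(m,n)=(3,6)$ and put $y=A-\frac14\in(\frac{13}4,\frac{17}4)$. Let $\zeta(j,y)=\sum_{i\ge0}(y+i)^{-j}$. For $0<x<2y$, the Taylor series of $\log\Gamma$ gives
$$\frac{\log\Theta(\frac12+x)}x=\text{const}+\sum_{j\ge3,\ j\text{ odd}}\frac{\zeta(j,y)-\zeta(j,y+\frac12)-\zeta(j,y+7)}j\Big(\frac x2\Big)^{j-1}.$$
By convexity of $t\mapsto t^{-j}$,
$$\zeta(j,y)-\zeta(j,y+\tfrac12)\ge\tfrac12y^{-j},\qquad\zeta(j,y+7)\le\int_{y+13/2}^\infty t^{-j}dt\le\tfrac12\big(y+\tfrac{13}2\big)^{1-j}.$$
Since $(1+\frac{13}{2y})^{j-1}>6>y$, every coefficient of the series is positive. So $x^{-1}\log\Theta(\frac12+x)$ is strictly increasing. Comparing $x=\frac12+d'$ with $x=\frac12$ gives $\kappa(d')>1$. $\square$

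**Proof of Proposition 2.** The function $p$ vanishes for $u>1$. For $0<u\le1$ and $n=\lfloor1/u\rfloor$, we have $p(u)=\log(n!\,(eu)^n)$. The inequalities
$$\frac{(n+1)^n}{n!}=\prod_{j=1}^n\Big(1+\frac1j\Big)^j<e^n\qquad\text{and}\qquad n!\le e\,n^{n+1/2}e^{-n}$$
give $0<p(u)\le1+\frac12\log(1/u)$.

Termwise integration gives $M(s)=(s-1)\zeta(s)/s^2$ for $\operatorname{Re}s>1$, and hence for $\operatorname{Re}s>0$ by analytic continuation. In particular $\int p=M(1)=1$.

Since $p$ is itself supported in $[0,1]$, the last assertion of Lemma 2 holds with $p$ in place of $\varphi$. As in (10),
$$\sigma_d^2(\ell)=\frac\pi2\Big(1+\min_{w\text{ satisfying (2)}}\Big\|\sum_{j=1}^\ell w_jp_j-h_*\Big\|^2\Big).\tag{16}$$

Let $D_\ell$ be the distance in $L^2(0,\infty)$ from $\mathbb I_{(0,1)}$ to the span of the fractional parts $\{1/(ju)\}$, $1\le j\le\ell$. Báez-Duarte (2003) proved that the Riemann hypothesis is equivalent to $D_\ell\to0$. Báez-Duarte *et al.* (2000) proved unconditionally that $D_\ell^2\ge c_0/\log\ell$ for some $c_0>0$.

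The Mellin transforms of $\mathbb I_{(0,1)}$ and $\{1/(ju)\}$ are $1/s$ and $-j^{-s}\zeta(s)/s$. Multiplication by $(1-s)/s$ is unitary on the line $\operatorname{Re}s=1/2$. It sends these transforms to those of $h_*$ and $p_j/j$. Hence $D_\ell$ is also the distance from $h_*$ to the span of $p_1,\dots,p_\ell$.

By (16), $\sigma_d^2(\ell)\ge\frac\pi2(1+D_\ell^2)$. This gives the lower bound and shows that $\sigma_d^2(\ell)\to\pi/2$ implies the Riemann hypothesis. Conversely, suppose that $D_\ell\to0$. Correcting the weights at $j=1,2$ as in Step 2 of the proof of Theorem 1 shows that the minimum in (16) tends to $0$. $\square$
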